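# Which Noise Models Make Approval Voting Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Procaccia and Shah proved that approval voting, applied to $k$-approval votes, selects the alternatives most likely to be best under the Mallows model with the Kendall tau distance. For the footrule, Cayley, and Hamming distances, they conjectured that a most likely alternative is always an approval winner. We characterize all neutral noise models with positive vote probabilities under which approval voting is optimal. For monotone models we obtain a dichotomy: either approval voting is exactly optimal, or its unique winner can have an arbitrarily small posterior probability of being best. This refutes the conjecture for all three distances at every noise level. We also determine, up to constant factors, how many votes a counterexample needs under very high and very low noise.

## 1 Introduction

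A convenient way to consult a crowd is to have each participant name the $k$ most promising of $m$ alternatives. *Approval voting* then picks an alternative that was named most often. The tally forgets which alternatives were named together. When the votes are noisy evidence about a true ranking, one would like to know whether anything of value has been forgotten.

Procaccia and Shah [1] studied this question under the Mallows model with five distances, comparing approval voting with the maximum likelihood estimate (MLE) of the best alternative. They showed that the two agree for the Kendall tau distance, and under mild conditions when $k\in\{1,m-1\}$. For the other four distances they gave small examples of disagreement. In the footrule, Cayley, and Hamming examples, the MLE merely breaks a tie among approval winners. They proved that nothing worse happens for these three distances in the limits of high and low noise, and conjectured the same for all noise levels.

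**Our approach.** We reverse the question:

> *Under which noise models is approval voting optimal, and how badly can it fail under the others?*

We split the log-probability of a vote into an additive part, which approval scores capture, and a residual, which they miss. The answer depends on the symmetries of the residual.

The closest classical analogue is due to Bühlmann and Huber [2], who tied the optimality of counting wins in a tournament to the Bradley–Terry model. Later work on noisy approval votes has addressed sample complexity [3], and ground truths that are committees [4] or single alternatives [5]. To our knowledge, the conjecture of [1] has remained open. Our decomposition is the first step of Diaconis's spectral analysis [6], and adding votes that leave score differences unchanged is familiar from Saari's work [7].

**Our results.** Theorem 1 gives a necessary and sufficient condition for optimality. For monotone models the condition says that vote probabilities have product form. If it is violated, no rule based on approval scores always finds an MLE, however it breaks ties.

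Theorem 2 settles the five Mallows models for every $m$, $k$, and noise level. Approval voting is optimal for Kendall tau, for $k\in\{1,m-1\}$, and for the footrule with $m=4$. In every other case there are profiles on which no approval winner is an MLE.

Theorem 3 makes the high-noise and low-noise guarantees of [1] quantitative, with matching upper and lower bounds on the number of votes.

## 2 Model

The alternatives are $[m]=\{1,\dots,m\}$, and $1\le k\le m-1$. A ranking is a permutation $\sigma\in S_m$, with $\sigma(p)$ the alternative in position $p$. We write $(i\,j)$ for a transposition, $T+i$ for $T\cup\{i\}$, $e_a$ for a unit vector, and $\mathbb N=\{0,1,\dots\}$. Let $\mathcal A_k$ be the family of $k$-subsets of $[m]$. Permutations act on vectors by $(\sigma v)_a=v_{\sigma^{-1}(a)}$, and on functions on $\mathcal A_k$ by $(\sigma g)(V)=g(\sigma^{-1}V)$. We denote stabilizers by $\mathrm{Stab}$ and standard inner products by $\langle\cdot,\cdot\rangle$.

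The true ranking $\sigma$ has a uniform prior, and votes are i.i.d. given $\sigma$. In a *neutral* noise model, a vote $V$ has probability proportional to $f(\sigma^{-1}V)$ for some function $f$. Throughout, we assume $f>0$ and put $\ell=\ln f$.

A *profile* $x:\mathcal A_k\to\mathbb N$ records how often each vote is cast. The *approval winners* maximize $\mathrm{SC}(a)=\sum_{V\ni a}x(V)$. As in [1], the *MLE best alternatives* maximize

$$L(x,a)=\sum_{\sigma:\,\sigma(1)=a}e^{\langle x,\sigma\ell\rangle},$$

which is proportional to the posterior probability that $a$ is best.

Approval voting is *optimal* if these two sets coincide on every profile. It *fails strongly* if some profile $x$ has a unique approval winner $a$, yet no ranking maximizing $\langle x,\sigma\ell\rangle$ puts $a$ first. In that case, on the profiles $Nx$, the lead of $a$ grows linearly in $N$ while its posterior probability decays exponentially.

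For $v\in\mathbb R^m$, let $\hat v(S)=\sum_{i\in S}v_i$. We call such functions *additive*. They include the constants. A function $r$ is *balanced* if $\sum_{S\ni i}r(S)=0$ for all $i$. These two subspaces are orthogonal complements, and both are invariant under $S_m$. Hence every $g$ decomposes uniquely as $g=\hat v+r$ with $r$ balanced. We call $v$ its *weights* and $r$ its *residual*.

For a $(k-1)$-set $T$ avoiding $i$ and $j$, let $\delta_{ij}g(T)=g(T+i)-g(T+j)$. Since $\sum_T\delta_{ij}r(T)=0$,

$$v_i-v_j=\text{the average of }\delta_{ij}g(T)\text{ over }T.\tag{1}$$

We call $g$ *monotone* if $\delta_{ij}g\ge0$ whenever $i<j$. For $g=\ell$, this says that replacing an approved alternative by a better one never makes a vote less likely. A model has *product form* if $\ell$ is additive.

The *Mallows model* with distance $d$ and parameter $\varphi=e^{-\beta}\in(0,1)$ has

$$f(S)=\sum_{\pi:\,\pi([k])=S}\varphi^{d(\pi,\mathrm{id})},$$

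and we write $\ell_\beta$ for its logarithm. The five choices of $d(\pi,\mathrm{id})$ are:

- *Kendall tau (KT):* the number of inversions of $\pi$.
- *Footrule (FR):* $\sum_p|\pi(p)-p|$.
- *Maximum displacement (MD):* $\max_p|\pi(p)-p|$.
- *Cayley (CY):* $m$ minus the number of cycles of $\pi$.
- *Hamming (HM):* $m$ minus the number of fixed points of $\pi$.

## 3 Optimal Voting Rules

A counterexample to the conjecture can be checked by hand. Take the Cayley distance with $m=4$, $k=2$, and $\varphi=1/3$. Votes sharing two, one, or no alternatives with the true top pair have probabilities in the ratio $3:1:\frac12$ (Equation (5) below). Consider the thirteen votes

$$4\times\{1,2\},\qquad5\times\{3,4\},\qquad2\times\{1,3\},\qquad2\times\{1,4\}.$$

The approval scores are $8,4,7,7$. Yet, up to a common factor, alternative 1 has likelihood $\frac{81}{32}+9+9<21$, while alternative 3 has likelihood $\frac{243}{16}+9+\frac14>24$. Our main theorem identifies the general reason.

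**Theorem 1.** *Consider a neutral noise model with $\ell=\hat u+r$. Let $H=\mathrm{Stab}(r)$ and $G=\{\sigma\in\mathrm{Stab}(u):\sigma(1)=1\}$.*

1. *Approval voting is optimal if and only if $u_1=\max_iu_i>\min_iu_i$ and $HG=S_m$.*
2. *Suppose that $\ell$ is monotone and nonconstant. If the model has product form, approval voting is optimal. Otherwise it fails strongly, and no rule that sees only the approval scores always returns an MLE best alternative.*

We need profiles that probe the weights and the residual separately. Put $\lambda=\binom{m-2}{k-1}$. For $s\in\mathbb N^m$ and an integer-valued balanced function $y$, define the profile

$$x[s,y]=\hat s+y+1+\|y\|_\infty.$$

Its scores are $\mathrm{SC}(a)=\lambda s_a+\text{const}$. By orthogonality, for any $g=\hat v+r$,

$$\langle x[s,y],\sigma g\rangle=\lambda\langle s,\sigma v\rangle+\langle y,\sigma r\rangle+\text{const},\tag{2}$$

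where the constant does not depend on $\sigma$. For $a\ne b$, let $\mathcal S_{ab}=\{s\in\mathbb N^m:s_a=s_b=\max_is_i\}$.

**Lemma 1.**

1. *For every balanced $r$, there is an integer-valued balanced $y$ such that the maximizers of $\langle y,\sigma r\rangle$ are exactly the elements of $\mathrm{Stab}(r)$.*
2. *Suppose that $\sum_wc_we^{\lambda\langle s,w\rangle}=0$ for all $s\in\mathcal S_{ab}$, where $w$ ranges over the rearrangements of a fixed vector. Then the $c_w$ sum to zero over each class of vectors that agree outside $\{a,b\}$.*

*Proof.* If $\sigma r\ne r$, then $\langle r,\sigma r\rangle<\langle r,r\rangle$. These finitely many inequalities survive when the first argument is replaced by a nearby rational balanced function. Clearing denominators proves part 1.

For part 2, take any $t\in\mathbb N^m$ with $t_a=t_b=0$, and let $s_i=\|t\|_\infty-t_i$. All $w$ have the same coordinate sum, so $\sum_wc_we^{-\lambda\langle t,w\rangle}=0$. Distinct exponential functions on $\mathbb N^{m-2}$ are linearly independent, which gives the claim. ∎

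**Lemma 2.** *Let $v_1\ge\dots\ge v_m$, and let $r\ne0$ be balanced with $\mathrm{Stab}(v)\subseteq\mathrm{Stab}(r)$. There are $s\in\mathbb N^m$, with a unique largest coordinate $s_a$, and an integer-valued balanced $y$, such that no maximizer of $\lambda\langle s,\sigma v\rangle+\langle y,\sigma r\rangle$ has $\sigma(1)=a$.*

*Proof.* Let $H=\mathrm{Stab}(r)$. A nonzero balanced function is nonconstant, so $H\ne S_m$. View $S_t$ as the subgroup fixing every point outside $[t]$, and take the largest $t$ with $S_t\subseteq H$. Then $1\le t<m$. Since $S_t$ is a maximal subgroup of $S_{t+1}$, we have $H\cap S_{t+1}=S_t$. In particular, $H$ does not contain the transposition of $t$ and $t+1$. Hence $v_t>v_{t+1}$, and $\mathrm{Stab}(v)$ preserves $[t]$.

Let $s^0_i=m-\max(i,t+1)$. By the rearrangement inequality, the maximizers of $\langle s^0,\sigma v\rangle$ over $S_m$ are the products $\tau\kappa$ with $\tau\in S_{t+1}$ and $\kappa\in\mathrm{Stab}(v)$. They include the identity, so the maximizers over $H$ also have this form. For these, $\tau\in H\cap S_{t+1}=S_t$, and therefore $\tau\kappa(1)\in[t]$.

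Put $a=t+1$ and $s=Ms^0+e_a$. For a large integer $M$, every maximizer of $\langle s,\sigma v\rangle$ over $H$ is also one for $s^0$, so it does not put $a$ first. Finally, let $y$ be a large multiple of the function from Lemma 1(1). The term $\langle y,\sigma r\rangle$ is constant on $H$ and forces all maximizers of the sum into $H$. ∎

*Proof of Theorem 1.* Suppose first that the conditions of part 1 hold. Write $L(x,a)=\sum_\sigma\alpha(\sigma)\rho(\sigma)$, where

$$\alpha(\sigma)=\mathbb 1[\sigma(1)=a]\,e^{\langle\mathrm{SC},\sigma u\rangle},\qquad\rho(\sigma)=e^{\langle x,\sigma r\rangle}.$$

Here $\alpha$ depends only on the coset $\sigma G$, and $\rho$ only on $\sigma H$. As $HG=S_m$, the group $H$ acts transitively on $S_m/G$. Thus, for any $\sigma$ and a uniformly random $\eta\in H$, the coset $\sigma\eta G$ is uniform. Replacing $\sigma$ by $\sigma\eta$ and averaging gives

$$L(x,a)=\Big(\frac1{m!}\sum_\sigma\rho(\sigma)\Big)\sum_{\sigma:\,\sigma(1)=a}e^{\langle\mathrm{SC},\sigma u\rangle}.$$

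Now use the swapping argument of [1]. If $\sigma(1)=a$ and $\sigma(j)=b$, the exponent for $\sigma$ exceeds that for $(a\,b)\sigma$ by $(u_1-u_j)(\mathrm{SC}(a)-\mathrm{SC}(b))$. The first factor is nonnegative, and positive for some $j$. Hence $L(x,a)-L(x,b)$ has the sign of $\mathrm{SC}(a)-\mathrm{SC}(b)$, and approval voting is optimal.

Conversely, suppose that approval voting is optimal. Take a strictly decreasing $s$, so that alternative 1 is the unique approval winner in $x[Ns,0]$. If $u$ were constant, all alternatives would be equally likely by (2). If $u_1<\max_i u_i$, no maximizer of $\langle s,\sigma u\rangle$ would put 1 first, so 1 would not be an MLE for large $N$. This proves the condition on $u$.

Next take $y$ from Lemma 1(1), and any $s\in\mathcal S_{ab}$. Both $a$ and $b$ are approval winners in $x[s,Ny]$, so their likelihoods agree. Letting $N\to\infty$ in (2) yields

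$$\sum_{\sigma\in H:\,\sigma(1)=a}e^{\lambda\langle s,\sigma u\rangle}=\sum_{\sigma\in H:\,\sigma(1)=b}e^{\lambda\langle s,\sigma u\rangle}.$$

By Lemma 1(2), for each $\eta\in H$ with $\eta(1)=a$, there is $\tau\in H$ with $\tau(1)=b$ such that $\tau u$ and $\eta u$ agree outside $\{a,b\}$. Since $(\tau u)_b=u_1=(\eta u)_a$, we get $\tau u=(a\,b)\eta u$. Thus $(a\,b)\eta\in\tau G\subseteq HG$.

For $\sigma\in HG$ and $j\ne1$, apply this with $a=\sigma(1)$ and $b=\sigma(j)$. It shows that $\sigma\circ(1\,j)=(a\,b)\sigma\in HG$. The transpositions $(1\,j)$ generate $S_m$, so $HG=S_m$.

For part 2, Equation (1) shows that $u$ is nonincreasing, and that $u_i=u_j$ forces $\delta_{ij}\ell\equiv0$. Hence $\mathrm{Stab}(u)$ fixes $\ell$ and $r$, and $u$ is nonconstant. If $r=0$, then $H=S_m$ and part 1 applies. Otherwise, Lemma 2 and (2) give a strong failure at some $x=x[s,y]$ with approval winner $a$.

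The profile $x'=x-y$ has the same scores as $x$ and is orthogonal to every $\sigma r$. Its likelihoods are therefore those of the product model $\hat u$. For large $N$, alternative $a$ is thus the unique MLE for $Nx'$ and is not an MLE for $Nx$. A rule that sees only scores errs on one of the two. ∎

Without monotonicity, product form is not necessary for optimality. For $k=2$ and $m\ge4$, let $\ell(S)=\mathbb 1[1\in S]+\mathbb 1[S\text{ is an edge of a fixed }m\text{-cycle}]$. The residual is nonzero, but $H$ contains the rotations of the cycle and $G$ is the whole stabilizer of 1. So $HG=S_m$, and approval voting is optimal.

We now return to the Mallows model.

**Theorem 2.** *For every $\varphi\in(0,1)$ and each of the five distances, approval voting is optimal if $d=\mathrm{KT}$, if $k\in\{1,m-1\}$, or if $d=\mathrm{FR}$ and $m=4$. In all other cases it fails strongly, and no rule that sees only the approval scores always returns an MLE best alternative.*

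*Proof.* Appendix A shows that $\ell_\beta$ is always monotone and nonconstant, and that it is additive precisely in the listed cases. Apply Theorem 1(2). ∎

Thus Conjecture 1 of [1] holds only for those $m$ and $k$ where approval voting is exactly optimal. Theorem 2 also explains why no footrule example with four alternatives was found in [1]. It covers $k=m-1$ for Cayley and Hamming as well, where the sufficient condition of [1] can fail.

## 4 High Noise and Low Noise

Theorem 3 of [1] says that every MLE is an approval winner as $\varphi\to0$ for FR, CY, and HM, and as $\varphi\to1$ for these distances and MD. Its proof keeps the profile fixed while $\varphi$ varies. By Theorem 2, how extreme $\varphi$ must be necessarily depends on the number of votes. We now determine that dependence.

Let $n^*(\varphi)$ be the smallest number of votes in a profile where some MLE best alternative is not an approval winner.

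**Theorem 3.** *Fix $m$ and $2\le k\le m-2$, with $m\ge5$ for FR. Then $n^*(\varphi)$ has the following order, with constants depending on $m$ and $k$.*

| Distance | $\varphi\to0$ | $\varphi\to1$ |
|---|---|---|
| FR, HM | $\Theta(\ln(1/\varphi))$ | $\Theta((1-\varphi)^{-1})$ |
| CY | $\Theta(\ln(1/\varphi))$ | $\Theta((1-\varphi)^{-1/2})$ |
| MD | $\Theta(1)$ | $\Theta((1-\varphi)^{-1/2})$ |

Among the rankings with $\pi([k])=S$, let $D(S)$ be the minimum of $d(\pi,\mathrm{id})$, and let $-h(S)$ be its mean. Since $f(S)$ is a finite sum of exponentials in $\beta$, there are functions $g_0$ and $g_1$ with

$$\ell_\beta=-\beta D+g_0+o(1)\qquad(\beta\to\infty),\tag{3}$$

$$\ell_\beta=\ln\big(k!(m-k)!\big)+\beta h+\beta^2g_1+O(\beta^3)\qquad(\beta\to0).\tag{4}$$

We drop the constant in (4) from now on. Both $-D$ and $h$ inherit monotonicity from $\ell_\beta$, so their weights are nonincreasing. Appendix A proves the following facts.

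**Lemma 3.** *Under the assumptions of Theorem 3:*

1. *For FR, CY, and HM, $-D=\hat v$ is additive and $g_0$ is not. For MD, $D$ is not additive.*
2. *For FR and HM, $h=\hat v$ is additive and $g_1$ is not.*
3. *For CY and MD, write $h=\hat v+r$ and $R_j=\sum_{S\supseteq\{1,j\}}r(S)$. Then $\sum_{j\ge2}v_jR_j>0$.*

*Each of these vectors $v$ is nonconstant. In parts 1 and 2, $\mathrm{Stab}(v)$ fixes $\ell_\beta$ for every $\beta$.*

*Proof of Theorem 3.* We prove the lower bounds and the low-noise upper bounds here. The high-noise upper bounds are in Appendix B. Note that $\beta\sim1-\varphi$ as $\varphi\to1$.

**Lower bounds with an additive leading term.** In parts 1 and 2 of Lemma 3, $\ell_\beta=\beta\hat v+O(\varepsilon)$, with $\varepsilon=1$ and $\varepsilon=\beta^2$ respectively. Take $n$ votes with $\mathrm{SC}(a)>\mathrm{SC}(b)$, and a ranking with $\sigma(1)=a$ and $\sigma(j)=b$. If $v_1=v_j$, then $\sigma$ and $(a\,b)\sigma$ are equally likely. Otherwise the log-likelihood of $\sigma$ exceeds that of $(a\,b)\sigma$ by at least $\beta(v_1-v_j)-O(n\varepsilon)$. The latter case occurs for some $j$. Hence $L(x,a)>L(x,b)$ whenever $n$ is at most a sufficiently small multiple of $\beta/\varepsilon$.

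**High-noise lower bound for CY and MD.** If $n\beta\le1$, then $e^{\langle x,\sigma\ell_\beta\rangle}=1+\beta\langle x,\sigma h\rangle+O(n^2\beta^2)$. The function $\sum_{\sigma(1)=a}\sigma r$ is balanced. It is also additive, because its value at $V$ depends only on whether $a\in V$. So it vanishes, and

$$L(x,a)-L(x,b)=\beta\,(m-2)!\,\big(\mathrm{SC}(a)-\mathrm{SC}(b)\big)\sum_j(v_1-v_j)+O(n^2\beta^2).$$

This is positive if $\mathrm{SC}(a)>\mathrm{SC}(b)$ and $n$ is at most a sufficiently small multiple of $\beta^{-1/2}$.

**Low-noise upper bounds.** For FR, CY, and HM, let $r\ne0$ be the residual of $g_0$. It is fixed by $\mathrm{Stab}(v)$, so Lemma 2 supplies $s$, $y$, and $a$. By (3), the weights of $\ell_\beta$ are $\beta v+O(1)$ and its residual is $r+o(1)$. The profile $x[s,\lceil\beta\rceil y]$ has $O(\beta)$ votes, and its log-likelihoods are, up to a constant,

$$\beta\big(\lambda\langle s,\sigma v\rangle+\langle y,\sigma r\rangle+o(1)\big).$$

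The posterior probability of its unique approval winner $a$ therefore tends to zero.

For MD, apply Theorem 1(2) to the monotone, nonadditive function $-D$. This gives a fixed profile whose unique approval winner, by (3), has posterior probability tending to zero as $\beta\to\infty$. ∎

## 5 Discussion

The conjecture of [1] envisioned that the information discarded by approval voting is useful only for breaking ties. For monotone noise models, Theorem 1 rules this out: whenever that information matters at all, it can overturn an arbitrarily large lead.

Our results concern optimality on every profile. The profiles we construct may be rare under the model, so they are compatible with the good empirical accuracy of approval voting reported in [1]. We leave open how large its expected loss can be, how the constants in Theorem 3 depend on $m$ and $k$, and how the characterization changes when some votes have probability zero.

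## References

[1] A. D. Procaccia and N. Shah. Is approval voting optimal given approval votes? *NIPS*, 2015.

[2] H. Bühlmann and P. J. Huber. Pairwise comparison and ranking in tournaments. *Annals of Mathematical Statistics*, 34, 1963.

[3] I. Caragiannis and E. Micha. Learning a ground truth ranking using noisy approval votes. *IJCAI*, 2017.

[4] I. Caragiannis, C. Kaklamanis, N. Karanikolas, and G. A. Krimpas. Evaluating approval-based multiwinner voting in terms of robustness to noise. *IJCAI*, 2020.

[5] T. Allouche, J. Lang, and F. Yger. Truth-tracking via approval voting: Size matters. arXiv:2112.04387, 2021.

[6] P. Diaconis. A generalization of spectral analysis with application to ranked data. *Annals of Statistics*, 17, 1989.

[7] D. G. Saari. Explaining all three-alternative voting outcomes. *Journal of Economic Theory*, 87, 1999.

[8] I. Caragiannis, A. D. Procaccia, and N. Shah. When do noisy votes reveal the truth? *EC*, 2013.

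[9] O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25, 1972.

## A Calculations for Theorem 2 and Lemma 3

If $k\in\{1,m-1\}$, every function on $\mathcal A_k$ is additive, by dimension. All claims of nonadditivity below assume $2\le k\le m-2$. Given a $(k-2)$-set $T$ and distinct $i,i',j,j'$ outside it, define

$$\Lambda g=g(T+i+j)+g(T+i'+j')-g(T+i+j')-g(T+i'+j).$$

This vanishes on additive functions. Consequently, $\Lambda g_0=\lim_{\beta\to\infty}\Lambda\ell_\beta$ if $D$ is additive, and $\Lambda g_1=\lim_{\beta\to0}\beta^{-2}\Lambda\ell_\beta$ if $h$ is additive.

**The Kendall tau distance.** As observed in [1], inversions within the top and bottom blocks contribute a factor independent of $S$. There are $\sum_{i\in S}i-k(k+1)/2$ inversions between the blocks. So $\ell_\beta$ is additive, with strictly decreasing weights.

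**The Cayley distance.** Put $\theta=1/\varphi$ and $t=|S\setminus[k]|$. The condition $\pi([k])=S$ says that $S\triangle[k]$ consists exactly of the elements whose predecessor in their cycle lies on the other side of the partition $\{[k],[m]\setminus[k]\}$. Deleting all other elements from the cycles leaves a permutation that alternates between $[k]\setminus S$ and $S\setminus[k]$.

Give each cycle weight $\theta$. An alternating permutation is specified by a bijection from the first set to the second, together with its first-return permutation on the first set. These permutations therefore have total weight $t!\,\theta(\theta+1)\cdots(\theta+t-1)$. Reinsert the deleted elements one at a time, each as a new cycle or directly after an element on its own side. This multiplies the weight by $\prod_{i=t}^{k-1}(\theta+i)\prod_{i=t}^{m-k-1}(\theta+i)$. Hence

$$f(S)\propto F_t=\prod_{i=0}^{t-1}\frac{i+1}{\theta+i}.\tag{5}$$

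This decreases strictly in $t$, so $\ell_\beta$ is monotone and nonconstant. Take $T=[k-2]$, $(i,i')=(k-1,k+1)$, and $(j,j')=(k,k+2)$. Then

$$\Lambda\ell_\beta=\ln\frac{F_0F_2}{F_1^2}=\ln\frac{2\theta}{\theta+1}>0,$$

with limit $\ln2$ as $\beta\to\infty$. Equation (5) also gives $D=t$ and $h=\text{const}-\sum_{i=1}^t1/i$. The function $t$ is additive, and the stabilizer of its weights preserves $t$, hence $\ell_\beta$.

**The Hamming distance.** Keep $t$ and $\Lambda$ as above, and put $\mu=\theta-1$. A block of size $p\in\{k,m-k\}$ has $p-t$ possible fixed points. Expanding $(1+\mu)^{\#\text{fixed points}}$ gives $f(S)\propto M_k(t)M_{m-k}(t)$, where

$$M_p(t)=\sum_i\binom{p-t}{i}\mu^i(p-i)!=\int_0^\infty z^t(z+\mu)^{p-t}e^{-z}\,dz.$$

This decreases strictly in $t$, so $\ell_\beta$ is monotone and nonconstant. With $I_p=\int_0^\infty(z+\mu)^pe^{-z}dz$, substituting $z=(z+\mu)-\mu$ gives

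$$\frac{M_p(0)M_p(2)}{M_p(1)^2}=1+\mu^2\,\frac{I_pI_{p-2}-I_{p-1}^2}{M_p(1)^2}.$$

By Cauchy–Schwarz, $I_pI_{p-2}>I_{p-1}^2$ for all $\mu\ge0$. Thus $\Lambda\ell_\beta$ is positive, and it is $\Theta(\beta^2)$ as $\beta\to0$. As $\beta\to\infty$, we have $M_p(t)\sim t!\,\mu^{p-t}$, so $\Lambda\ell_\beta\to\ln4$. Finally, $D=2t$ and $-h=m-2+t/k+t/(m-k)$ are additive, and the stabilizers of their weights preserve $t$.

**An exchange inequality.** For $i<j$ and $p<p'$, the numbers $p-i$ and $p'-j$ lie between $p-j$ and $p'-i$, and the two pairs have the same sum. By convexity, swapping two correctly ordered alternatives cannot decrease the sum or the maximum of their displacements (compare [8]). This swap proves that $\ell_\beta$ is monotone for FR and MD. Swapping $k$ and $k+1$ in the identity increases the distance strictly, so $\delta_{k,k+1}g([k-1])>0$ for $g=\ell_\beta$, $-D$, and $h$.

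**The maximum displacement distance.** Let $T=\{2,\dots,k-1\}+m$. If $\pi([k])$ is $T+k$ or $T+(k+1)$, then alternative 1 is displaced by at least $k$, and alternative $m$ by at least $m-k$. Neither $k$ nor $k+1$ can be displaced by more than $\max(k,m-k)$, so swapping them preserves the distance. Thus $\delta_{k,k+1}\ell_\beta$ and $\delta_{k,k+1}D$ vanish at $T$ but not at $[k-1]$. Neither $\ell_\beta$ nor $D$ is additive.

**The footrule distance.** Put $q=\varphi^2$. Write $|i-p|=(i-p)+2(p-i)_+$ for $p\le k$, and $|i-p|=(p-i)+2(i-p)_+$ for $p>k$. The positive parts all vanish when both blocks are sorted. Therefore

$$D(S)=2\sum_{i\in S}i-k(k+1),\qquad f(S)=\varphi^{D(S)}P(S)P'(S),$$

where $P(S)$ is the permanent of $(q^{(p-i)_+})_{i\in S,\,p\le k}$, and $P'(S)$ is the permanent of $(q^{(i-p)_+})_{i\notin S,\,p>k}$.

By linearity of expectation, $h$ is additive, with weights

$$\text{const}+\frac1{m-k}\sum_{p>k}|i-p|-\frac1k\sum_{p\le k}|i-p|.$$

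For $i<m$, the fraction of positions exceeding $i$ is strictly larger in the bottom block than in the top block. So these weights decrease strictly, as do those of $-D$, and both stabilizers are trivial.

Rows $i\ge k$ of the first matrix and rows $i\le k+1$ of the second consist of ones. Hence $P$ depends only on $S\cap[k-1]$, and $P'$ only on $S\setminus[k+1]$. For $m=4$ and $k=2$, each depends on the membership of one element, so $\ell_\beta$ is additive.

Now let $m\ge5$. Reversing positions and alternatives exchanges $k$ with $m-k$ and preserves additivity, so we may assume $k\ge3$. Take $T=[k-3]+(k+2)$, $(i,i')=(k-2,k)$, and $(j,j')=(k-1,k+1)$. Only $P$ contributes to $\Lambda\ell_\beta$.

Match rows $1,\dots,k-3$ and three all-ones rows to the columns $[k]$ at random, with probability proportional to the product of the entries. Let $U$ be the set of columns of the all-ones rows, and let $X,Y$ be the columns of the first two of them. Then

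$$e^{\Lambda\ell_\beta}=\frac{\mathbb E[\xi\zeta]}{\mathbb E\xi\;\mathbb E\zeta},\qquad\xi=q^{(X-k+2)_+},\quad\zeta=q^{(Y-k+1)_+}.$$

Set $\alpha=\Pr[k-1\in U]$, $\gamma=\Pr[k\in U]$, and $\rho=\Pr[k-1,k\in U]$. The three rows are matched to $U$ in uniformly random order, so

$$\mathrm{Cov}(\xi,\zeta)=(1-q)^2\Big(\frac\rho6-\frac{\alpha\gamma+(1+q)\gamma^2}9\Big).$$

Moving a row to an earlier column cannot decrease its entry. Hence $\Pr[p\in U]$ is nondecreasing in $p$, which gives $\alpha\le\gamma$ and $\gamma\ge3/k$.

We also have $\rho\le\alpha\gamma$, by a standard path-switching argument (compare [9]). For $B\subseteq\{k-1,k\}$, let $Z_B$ be the total weight of the matchings of all rows $1,\dots,k-3$ whose columns meet $\{k-1,k\}$ in $B$. The inequality is equivalent to

$$Z_\emptyset Z_{\{k-1,k\}}\le Z_{\{k-1\}}Z_{\{k\}}.$$

Superimpose two matchings counted on the left, and follow the alternating path from column $k$. Every later column on the path is entered through the first matching, so the path avoids $k-1$. Exchanging the two matchings along the path is a weight-preserving injection into the pairs counted on the right.

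It follows that $\mathrm{Cov}(\xi,\zeta)\le-(1-q)^2\gamma^2/18$. Since $0<\xi,\zeta\le1$, we obtain

$$\Lambda\ell_\beta\le-\frac{(1-q)^2}{2k^2}.$$

Thus none of $\ell_\beta$, $g_0$, and $g_1$ is additive.

**Part 3 of Lemma 3.** For $2\le j<m$, Equation (1) shows that $R_j-R_{j+1}=\sum_{T\ni1}\delta_{j,j+1}r(T)$ is a positive multiple of

$$C_j=\mathrm{Cov}\big(\mathbb 1[1\in T],\ \delta_{j,j+1}h(T)\big),$$

where $T$ is a uniform $(k-1)$-set avoiding $j$ and $j+1$. For CY and MD, the calculations above and (1) give $v_k>v_{k+1}$. Also $\sum_{j\ge2}R_j=(k-1)\sum_{S\ni1}r(S)=0$, so

$$(m-1)\sum_{j\ge2}v_jR_j=\sum_{2\le i<j}(v_i-v_j)(R_i-R_j).$$

It therefore suffices to prove that $C_j\ge0$ for all $j$ and that $C_k>0$.

For CY, $\delta_{j,j+1}h\equiv0$ unless $j=k$. In that case it equals $1/(k-X)$, where $X=|T\cap[k-1]|$ is nonconstant. By symmetry, $C_k=\mathrm{Cov}(X,1/(k-X))/(k-1)>0$.

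For MD, draw $\pi$ uniformly among the rankings with $j$ in the top block and $j+1$ outside it, and let $T=\pi([k])\setminus\{j\}$. Let $J$ be the increase in distance when $j$ and $j+1$ are swapped. Then $\delta_{j,j+1}h(T)=\mathbb E[J\mid T]$.

Condition on the positions of $j$ and $j+1$. Under every such conditioning, $\Pr[1\in T]=(k-1)/(m-2)$. So $C_j$ is the average of the conditional covariances of $\mathbb 1[1\in T]$ and $J$.

Let $W$ be the largest displacement of the other alternatives. Let $t_0\le t_1$ be the largest displacement of the pair before and after the swap. Then $J=\sum_{t=t_0}^{t_1-1}\mathbb 1[W\le t]$. By the exchange inequality, $\Pr[i\in T,\,W\le t]$ is largest for $i=1$. These $m-2$ probabilities sum to $(k-1)\Pr[W\le t]$, so every conditional covariance is nonnegative. When $j=k$ and the two positions are $k$ and $k+1$, we have $J=\mathbb 1[\pi=\mathrm{id}]$. The conditional covariance is then positive, because $k-1<m-2$. ∎

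## B Continued Proof of Theorem 3

Fix alternatives $a\ne b$, and write $\sigma'=(a\,b)\sigma$. In both cases below we start from a tie between $a$ and $b$, and give $a$ a bounded lead that the residual overcomes. Let $E_\sigma$ be the log-likelihood (2) without its constant.

**$\varphi\to1$, the footrule and Hamming distances.** Let $h=\hat v$, and let $r\ne0$ be the residual of $g_1$. We claim that, for some $s\in\mathcal S_{ab}$,

$$\psi=\sum_{\sigma:\,\sigma(1)=a}e^{\lambda\langle s,\sigma v\rangle}(\sigma'r-\sigma r)\ne0.$$

If $\sigma(1)=a$, the coordinates of $\sigma v$ outside $\{a,b\}$ determine $\sigma v$. They then determine $\sigma r$ and $\sigma'r$, because $\mathrm{Stab}(v)$ fixes $r$. If the claim were false, Lemma 1(2) would therefore give $\sigma'r=\sigma r$ for all such $\sigma$. Every $(1\,j)$ would fix $r$, making $r$ constant and hence zero. This proves the claim.

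Since $\psi$ is balanced, there is an integer-valued balanced $y$ with $\langle y,\psi\rangle>0$. Let $N=\lfloor1/\beta\rfloor$, and let $C$ be a large fixed integer. The profile $x=x[Ns+e_a,NCy]$ has $O(1/\beta)$ votes and unique approval winner $a$. The weights of $\ell_\beta$ are $\beta v+O(\beta^2)$, and its residual is $\beta^2r+O(\beta^3)$. Hence $E_\sigma\to\lambda\langle s,\sigma v\rangle$. Since $s_a=s_b$,

$$E_{\sigma'}-E_\sigma=\beta\Big(C\langle y,\sigma'r-\sigma r\rangle-\lambda\big((\sigma v)_a-(\sigma v)_b\big)\Big)+O(\beta^2).$$

Up to a positive factor, $L(x,b)-L(x,a)$ thus equals $\beta(C\langle y,\psi\rangle-K)+o(\beta)$, where $K$ does not depend on $C$. For large $C$, this is positive for all small $\beta$.

**$\varphi\to1$, the Cayley and maximum displacement distances.** Let $h=\hat v+r$. For a quantity indexed by rankings, let $\Delta$ denote its sum over $\sigma(1)=b$ minus its sum over $\sigma(1)=a$. Fix a third alternative $c$, and put

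$$\psi_a=\sum_{\sigma:\,\sigma(1)=a}(\sigma v)_c\,\sigma r.$$

The value $\psi_a(V)$ depends only on $V\cap\{a,c\}$. So $\psi_a$ equals $\kappa\,\mathbb 1[a,c\in V]$ plus an additive function, for some real $\kappa$. If $\kappa$ were zero, $\psi_a$ would be both additive and balanced, hence zero. But Lemma 3(3) gives

$$\sum_{V\supseteq\{a,c\}}\psi_a(V)=(m-2)!\sum_{j\ge2}v_jR_j>0.$$

Thus $\kappa\ne0$. By symmetry, $\psi_b-\psi_a$ equals $\kappa(\mathbb 1[b,c\in V]-\mathbb 1[a,c\in V])$ plus an additive function. Applying $\Lambda$ with $(i,i')=(b,a)$ and $j=c$ gives $2\kappa$, so this balanced function is nonzero. Choose an integer-valued balanced $y$ with $\langle y,\psi_b-\psi_a\rangle<0$.

Let $s_c=0$ and $s_i=M$ for $i\ne c$, and put $Z_\sigma=\lambda\langle s,\sigma v\rangle+\langle y,\sigma r\rangle$. The first term is a constant minus $\lambda M(\sigma v)_c$, and is unchanged by $\sigma\mapsto\sigma'$. As shown in Section 4, the second term sums to zero over the rankings with any given top alternative. Hence $\Delta Z=0$, and

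$$\Delta(Z^2)=-2\lambda M\langle y,\psi_b-\psi_a\rangle+\Delta\big(\langle y,\sigma r\rangle^2\big)>0$$

for a large fixed integer $M$.

Finally, take $N=\lceil C\beta^{-1/2}\rceil$ and $x=x[Ns+e_a,Ny]$. This profile has $O(\beta^{-1/2})$ votes and unique approval winner $a$. Moreover,

$$E_\sigma=N\beta Z_\sigma+\lambda\beta(\sigma v)_a+O(\beta^{3/2}).$$

Expanding the exponential, $L(x,b)-L(x,a)$ is a positive multiple of

$$\beta\Big(\frac{C^2}2\,\Delta(Z^2)+\lambda\,\Delta\big((\sigma v)_a\big)\Big)+O(\beta^{3/2}).$$

For a large fixed $C$, this is positive for all small $\beta$, so $a$ is not an MLE best alternative. ∎
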